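# Recovering causal diffusion mechanisms from a single snapshot without equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability results for continuous-time causal mechanisms observed through one cross-sectional sample assume that the population is in equilibrium. We show that this assumption can be removed. Consider a diffusion with independent additive noise coordinates whose drift is structured by a weakly connected directed graph. Cycles of any length are allowed, but no node may have all nodes as parents. For a generic smooth drift, the density at one positive time determines the graph, the drift and the diffusivity, up to the unit of time. The initial distribution and the observation time are arbitrary and unknown. The result is local in space, and the competing mechanisms need not be generic. The same conclusion holds under an explicit roughness condition, which sufficiently regular Matérn random drifts satisfy almost surely. Under that condition recovery is Hölder stable, and a minimum distance estimator converges at a polynomial rate.

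**Keywords:** Causal dynamical system; Fokker–Planck inverse problem; snapshot data; structure identifiability; Hölder roughness.

## 1. Introduction

Suppose that $n$ independent individuals are each measured once, giving data $x_1,\dots,x_n\in\mathbb R^d$. Single-cell sequencing is the standard example, because the measurement destroys the cell. We model the unobserved evolution of an individual by
$$
\mathrm dx(t)=b(x(t))\,\mathrm dt+\sqrt2\,D^{1/2}\,\mathrm dw(t), \tag{1}
$$
where $w$ is a standard Brownian motion, $b$ is the drift and $D$ is a constant diffusivity matrix. The causal graph has an edge $j\to i$ when $b_i$ depends on $x_j$. The question is what the density $p$ of the data reveals about this mechanism.

Schwank and Drton (2026a) proved that $p$ determines $b$ non-parametrically under four assumptions: the graph is acyclic, the graph is known, the diffusivity is known, and $p$ is stationary. They name the removal of the first three as open problems. The fourth appears indispensable, since stationarity is what provides an equation linking $p$ to $b$. Away from equilibrium, the Fokker–Planck equation contains the time derivative of the density. This is an unobserved function of all $d$ variables, and it depends on an unknown initial distribution. Yet differentiating or recently stimulated cell populations are not in equilibrium.

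Our first contribution removes all four assumptions for generic drifts (Theorems 3.6 and 3.7). Let the true graph be weakly connected, with no node that has all nodes as parents, and let $D$ be diagonal. Then the density at any positive time, from any initial distribution, determines $(b,D)$ up to a common positive factor. In particular it determines the graph. A competing mechanism may have a different graph, correlated noise, and its own initial distribution and observation time. The remaining factor is the unit of time, which no single snapshot can reveal.

Our second contribution is quantitative. Under an explicit roughness condition, the mechanism depends on the snapshot in a Hölder continuous way (Theorem 4.1). It can therefore be estimated at a polynomial rate (Corollary 4.2), although recovering the initial distribution would mean solving a diffusion equation backwards.

The argument starts from a gap in regularity. The unknown time derivative of the log-density has two more derivatives than the drift, so it cannot imitate the fine structure that the drift imprints on $p$. We show that on a connected graph this fine structure determines the whole mechanism.

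**Notation.** We write $[d]=\{1,\dots,d\}$, $e_j$ for the unit vectors, $\langle\cdot,\cdot\rangle$ for the Frobenius product, and $k\odot y=ky^T+yk^T$. A *box* is a product $U=I_1\times\dots\times I_d$ of bounded open intervals. For an integer $m\ge0$ and $\theta\in(0,1)$, $\mathcal C^{m+\theta}$ is the local Hölder space $C^{m,\theta}_{\rm loc}$. The mixed difference in the variables $S\subset[d]$ is
$$
\square^S_hf(x)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}f\Big(x+\sum_{j\in S'}h_je_j\Big).
$$
It vanishes if $f$ does not depend on one of the variables in $S$.

## 2. Related literature

Stationary diffusions were developed as causal models by Varando and Hansen (2020) and Lorch et al. (2024). For linear drifts, Dettling et al. (2023) settle global identifiability for known graphs, Améndola et al. (2025) characterize equivalent acyclic graphs, and Recke and Hansen (2026) exploit non-Gaussian noise. For nonlinear drifts the closest results are those of Schwank and Drton (2026a, 2026b). The second of these papers admits cycles of length at least three under concavity conditions on $p$, again with known graph and diffusivity. All of this work assumes equilibrium. Weinreb et al. (2018) discuss the ambiguities of inference from one snapshot and resolve them by assumptions that include a steady state and a gradient drift.

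Results for transient populations use several observation times. Gradient drifts are identified from a curve of marginals (Hashimoto et al., 2016; Lavenant et al., 2024). Guan et al. (2026a) treat linear equations. Guan et al. (2026b) identify a gradient drift together with a scalar diffusivity, and show that three marginals suffice among countably many candidates. Nguyen and Malysheva (2026) study non-gradient drifts. Inverse parabolic problems with final-time data recover a scalar coefficient under assumptions on the initial and boundary data (Isakov, 1991; Triki, 2020). We know of no earlier result that identifies a non-parametric causal drift from one transient marginal with unknown initial distribution.

The proof adapts ideas from other fields. Our roughness condition is a multivariate version of the Hölder roughness of Hairer and Pillai (2013); see also Friz and Shekhar (2013). Lemma A.1 plays the role that the lemma of Norris (1986) plays in probabilistic proofs of Hörmander's theorem, where it is likewise iterated to produce Lie brackets. Lemma A.2 combines an elementary form of the paralinearization of Bony (1981) with a geometric optics expansion.

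## 3. Model identifiability

### 3.1. Snapshots of diffusions with structured drifts

The densities of (1) solve the Fokker–Planck equation
$$
\partial_t\rho=\langle D,\nabla^2\rho\rangle-\nabla\cdot(b\rho). \tag{2}
$$
We use this equation only locally in space and time.

**Definition 3.1.** A *mechanism* on a box $U$ is a pair $(b,D)$ with $b\in C^{1,1}_{\rm loc}(U,\mathbb R^d)$ and $D$ symmetric positive definite. A function $p$ on $U$ is a *snapshot* of $(b,D)$ if $p=\rho(0,\cdot)$ for a positive classical solution $\rho$ of (2) on $(-t_0,t_0)\times U$, for some $t_0>0$.

Let $b\in C^{1,1}_{\rm loc}(\mathbb R^d,\mathbb R^d)$ and suppose that (1) does not explode. For every initial distribution and every $T>0$, the density of $x(T)$ is then a snapshot on every box. This follows from parabolic regularity and Harnack's inequality (Bogachev et al., 2015, Chapters 6 and 8), after shifting $T$ to zero. Stationary densities are a special case. Individuals may also have independent random ages that are bounded away from zero, since the excess age can be absorbed into the initial distribution.

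Let $\mathcal G$ be a directed graph on $[d]$ that contains all self-loops, and put $\mathrm{Pa}(i)=\{j:j\to i\}$.

**Definition 3.2.** A drift is *$\mathcal G$-structured* if each $b_i$ depends only on $x_{\mathrm{Pa}(i)}$. The graph is *hub-free* if $\mathrm{Pa}(i)\ne[d]$ for all $i$. A function $f$ on $U$ has *no full interaction* if $\square_h^{[d]}f(x)=0$ whenever $x,x+h\in U$. A drift is *admissible* if none of its components has a full interaction.

The admissible drifts are the competitors in our results. They form a vector space that contains the drifts of all hub-free graphs at once.

*Running example.* The feedback loop $1\to2\to3\to1$ is weakly connected and hub-free. Its drifts have the form $(b_1(x_3,x_1),b_2(x_1,x_2),b_3(x_2,x_3))$. A competitor may use any sum of bivariate functions in each component.

The following lemma is all that we use about the history of the population.

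**Lemma 3.3.** Let $p=\rho(0,\cdot)$ be a snapshot of $(b,D)$ on $U$, where $b\in\mathcal C^\sigma$ for a non-integer $\sigma>1$. Put $u=\log p$ and $\omega=\partial_t\log\rho(0,\cdot)$. Then
$$
\langle D,\nabla^2u+\nabla u\nabla u^T\rangle-b^T\nabla u-\nabla\cdot b=\omega, \tag{3}
$$
with $u\in\mathcal C^{\sigma+1}$ and $\omega\in\mathcal C^{\sigma+2}$. On compact sets, their norms are bounded in terms of $t_0$, the local norms of $b$, and positive upper and lower bounds for $\rho$ and for the eigenvalues of $D$.

### 3.2. Rough drifts

Throughout, $s=r+\theta$ with an integer $r\ge9$ and $\theta\in(0,1)$. The next condition says that the $r$-th derivatives of the drift are nowhere Lipschitz, and that neither linear combinations nor mixed differences cancel this irregularity.

**Definition 3.4.** A $\mathcal G$-structured drift $b\in\mathcal C^s(U)$ is *$s$-rough on $U$* if there is $\gamma\in(0,1)$ with the following property. For every parent set $S$ of $\mathcal G$ and every compact $K\subset U$ there is $\eta_0>0$ such that
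$$
\sup_{\|h\|\le\eta}\Big|\square_h^S\sum_{i:\,\mathrm{Pa}(i)=S}P_i(\partial)\,b_i(x)\Big|\ \ge\ \eta^\gamma\,\|P\| \tag{4}
$$
for all $x\in K$, all $0<\eta\le\eta_0$, and all tuples $P=(P_i)$ of homogeneous polynomials of degree $r$ in the variables $S$. Here $\|P\|$ is the Euclidean norm of the coefficients.

Constants in (4) can be absorbed by increasing $\gamma$. Roughness is therefore preserved by rescaling the coordinates, multiplying $b$ by a nonzero constant, and adding a smooth $\mathcal G$-structured drift. It holds almost surely under a standard non-parametric prior.

**Proposition 3.5.** Let $b^0\in\mathcal C^s(\mathbb R^d)$ be $\mathcal G$-structured and let $s<\nu<r+1$. Let $g_1,\dots,g_d$ be independent centered stationary Gaussian fields, where $g_i$ is indexed by $\mathbb R^{\mathrm{Pa}(i)}$ and has the Matérn spectral density $(1+\|\xi\|^2)^{-\nu-|\mathrm{Pa}(i)|/2}$. Then $b^0+g$ is almost surely $s$-rough on every box.

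### 3.3. Main results

**Theorem 3.6.** Let $\mathcal G$ be weakly connected and hub-free. Let $b$ be $\mathcal G$-structured and $s$-rough on a box $U$, and let $D$ be diagonal and positive definite. Let $(\tilde b,\tilde D)$ be any mechanism on $U$ with admissible drift. If $(b,D)$ and $(\tilde b,\tilde D)$ have a common snapshot on $U$, then
$$
(\tilde b,\tilde D)=\tau\,(b,D)\quad\text{on }U,\text{ for a constant }\tau>0 .
$$

By (4), $b_i$ depends on each of its parents, so the graph is identified too. The competitor is only required to be $C^{1,1}_{\rm loc}$. This allows the theorem to be transferred to infinitely differentiable drifts.

Let $\mathcal B$ be the Fréchet space of smooth $\mathcal G$-structured drifts on $\mathbb R^d$ that are bounded together with all their derivatives.

**Theorem 3.7.** Let $\mathcal G$ be weakly connected and hub-free, and let $b^0$ be a smooth $\mathcal G$-structured drift on $\mathbb R^d$. There is a dense $G_\delta$ set $\mathcal B_0\subset\mathcal B$ such that every $b\in b^0+\mathcal B_0$ has the following properties.

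1. For every diagonal positive definite $D$ and every box $U$, the only mechanisms with admissible drift that share a snapshot with $(b,D)$ on $U$ are its positive multiples.
2. For every edge $j\to i$, the derivative $\partial_jb_i$ does not vanish identically on any box.

For $b^0(x)=-x$, the class $b^0+\mathcal B$ describes bounded regulation with linear degradation, and all its members are ergodic. In both theorems the condition falls on the true drift alone. There are no exceptional initial distributions, observation times or competitors.

### 3.4. Idea of the proof

We outline the case $D=\tilde D=I$; complete proofs are in the appendices. Subtracting the two versions of (3) gives
$$
\nabla\cdot\delta+\delta^T\nabla u=\omega-\tilde\omega,\qquad\delta=\tilde b-b .
$$
Evaluate this equation on a product grid with $L$ values per coordinate. There are $L^d$ equations, while the admissible field $\delta$ and its divergence have only $O(L^{d-1})$ free values. Eliminating those values leaves a polynomial relation between the scores $\nabla u$ at the grid points. Its coefficients come from $\omega-\tilde\omega$, so they are smoother than the drift.

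In the running example, fine oscillations of $b_2$ near a pair $(x_1,x_2)$ move the score at all grid points with these two coordinates. The coefficients are too smooth to follow. The set of relations must therefore be invariant under a corresponding motion of the scores on this line of the grid. Oscillations of $b_3$ give a motion on a line where $(x_2,x_3)$ is fixed, and the commutator of the two motions acts only at the intersection point. In this way the score can be moved freely at each single grid point. The relation must then be trivial, which forces $\delta=0$.

## 4. Estimation

### 4.1. Stability

Fix a box $U$ and $N\ge1$. Let $\mathcal M_N$ be the set of triples $(\tilde b,\tilde D,\tilde p)$ such that:

- $\tilde b$ is admissible and $\|\tilde b\|_{C^{r,\theta}(U)}\le N$;
- $\tilde D$ is symmetric with eigenvalues in $[1/N,N]$;
- $\tilde p=\tilde\rho(0,\cdot)$ for a solution $\tilde\rho$ of (2) for $(\tilde b,\tilde D)$ on $(-1/N,1/N)\times U$ with values in $[1/N,N]$.

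We compare densities and measures in the weak norm $\|p\|_*=\sup_B|\int_Bp|$, where $B$ ranges over the boxes in $U$. For compact $K\subset U$, we compare mechanisms after fixing the unit of time:
$$
\ell_K(b,D;\tilde b,\tilde D)=\Big\|\frac{D}{\operatorname{tr}D}-\frac{\tilde D}{\operatorname{tr}\tilde D}\Big\|+\sup_{x\in K}\Big\|\frac{b(x)}{\operatorname{tr}D}-\frac{\tilde b(x)}{\operatorname{tr}\tilde D}\Big\| .
$$

**Theorem 4.1.** Let $\mathcal G$, $b$ and $D$ be as in Theorem 3.6. For every $N$ and every compact $K\subset U$ there are $C<\infty$ and $\kappa\in(0,1]$ such that
$$
\ell_K(b,D;\tilde b,\tilde D)\le C\,\|p-\tilde p\|_*^{\kappa}
$$
whenever $(b,D,p)\in\mathcal M_N$ and $(\tilde b,\tilde D,\tilde p)\in\mathcal M_N$.

The constants do not depend on the snapshot $p$.

### 4.2. A minimum distance estimator

Let $x_1,\dots,x_n$ be independent with a density that equals $p$ on $U$, and let $\mathbb P_n$ be their empirical measure. Fix a sequence in $\mathcal M_N$ whose snapshots are $L^1(U)$-dense among those of $\mathcal M_N$. Let $(\hat b,\hat D,\hat p)$ be its first member for which $\|\mathbb P_n-\hat p\|_*$ is within $n^{-1/2}$ of the infimum over $\mathcal M_N$.

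Let $K\subset U$ be the closure of a box. Include $j\to i$ in the estimated graph $\hat{\mathcal G}$ if $\hat b_i/\operatorname{tr}\hat D$ varies by more than $1/\log n$ along some segment in $K$ parallel to $e_j$.

**Corollary 4.2.** In the setting of Theorem 4.1, uniformly over all $p$ with $(b,D,p)\in\mathcal M_N$,
$$
\mathrm E\,\ell_K(b,D;\hat b,\hat D)=O(n^{-\kappa/2}),\qquad \mathrm P(\hat{\mathcal G}\ne\mathcal G)=O(n^{-\kappa/2}\log n).
$$

## 5. Examples and extensions

### 5.1. The role of the assumptions

*Time unit.* If $\rho(t,x)$ solves (2) for $(b,D)$, then $\rho(\tau t,x)$ solves it for $\tau(b,D)$. So $\tau$ is never identified.

*Admissibility.* Every sufficiently smooth snapshot $p$ is stationary for the drift $D\nabla\log p$. For isotropic noise, Schwank and Drton (2026a) show that a drift on the complete acyclic graph also solves the stationary equation. Unrestricted competitors can thus explain a transient population as an equilibrium.

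*Genericity.* For any matrix $B$, the solution of $\Sigma'=B\Sigma+\Sigma B^T+2I$ with $\Sigma(0)=I$ is positive definite for small $|t|$. The standard Gaussian density is therefore a snapshot of $(Bx,I)$ for every $B$. In contrast to the stationary case, identifiability cannot hold for all drifts, even on a known acyclic graph.

*Connectedness.* If node $i$ is isolated and $x_i(0)$ is independent of the other coordinates, the snapshot factorizes. One may then replace $b_i$ by $D_{ii}$ times the score of the $i$-th factor.

### 5.2. Equilibrium as a conclusion

Once $(b,D)$ is known up to $\tau$, equation (3) gives $\omega$ up to $\tau$. A single snapshot therefore determines whether the population is in equilibrium and, if it is not, where the density is rising and falling.

Suppose that $p$ is known on $\mathbb R^d$ and that one of the theorems applies on every box. Then the future evolution is determined up to the unit of time. Steady states obtained by holding some coordinates fixed do not depend on that unit, so they are determined exactly.

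### 5.3. Proliferation and death

Add a term $R\rho$ to (2), where $R\in\mathcal C^{s+2}$ is an unknown time-independent growth rate that may depend on all coordinates. Then (3) holds with $\omega=\partial_t\log\rho-R$. Equation (12) in the proof of Lemma 3.3 still holds for $\partial_t\log\rho$, so that lemma remains valid for $\sigma\le s$.

The proofs of Theorems 3.6 and 4.1 use equation (2) only through Lemma 3.3. Both theorems therefore hold when each mechanism has its own unknown growth rate, provided that a bound on its $C^{r+2,\theta}$ norm is added to $\mathcal M_N$. Theorem 3.7 has no such extension, because any smooth $p>0$ is stationary for any smooth drift and a suitable smooth $R$.

## 6. Discussion and limitations

For generic nonlinear systems on connected hub-free graphs, a cross-sectional distribution determines the causal mechanism whether or not the system has settled. The results complement those of Schwank and Drton (2026a), which cover every integrable acyclic drift, including hubs and known state-dependent noise, in equilibrium.

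The information that we use lies at fine scales. The exponent $\kappa$ produced by the proof is very small, and the estimator of Section 4.2 is not a practical algorithm. We have not determined optimal rates or tried to lower the requirement $r\ge9$. Genericity does not decide identifiability for a particular analytic drift, such as one built from Hill functions. State-dependent noise and hidden coordinates are also not covered.

## Appendix A. Polynomial relations on a grid

### A.1. Setup

In this appendix $d\ge2$, the graph $\mathcal G$ is weakly connected, $b$ is $s$-rough on $U$, and $D=I$.

We prove exact and approximate statements together. Consider a family of solutions $(u,\omega)$ of (3), indexed by an arbitrary set. Each index carries a number $\varepsilon\ge0$, and these numbers are bounded. All functions other than $b$ may depend on the index. In Appendices A and B, the statement $f\in\mathcal C^\sigma$ includes that the norms on compact sets are bounded uniformly in the index. We assume $u\in\mathcal C^{s+1}$ and $\omega\in\mathcal C^{s+2}$.

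Call $f$ *negligible* if for every compact $K$ there are $C,\kappa>0$ with $\sup_K|f|\le C\varepsilon^\kappa$ for all indices. For a single index with $\varepsilon=0$, this means $f=0$. Sums of negligible functions are negligible, and so are their products with uniformly locally bounded functions. By the interpolation inequalities for Hölder norms, a negligible $f\in\mathcal C^{m+\theta}$ has negligible derivatives up to order $m$.

Fix $L\in\mathbb N$ and put
$$
\mathcal A=[L]^d,\qquad Z=I_1^L\times\dots\times I_d^L .
$$
A point $z=(z_{j,l})\in Z$ describes the grid with points $x^a=(z_{1,a_1},\dots,z_{d,a_d})$, $a\in\mathcal A$. For a function $f$ on $U$ write $f^a(z)=f(x^a)$. From now on, $\Delta$ and $\partial^\alpha$ act on $Z$ unless the function is defined on $U$.

A *slab* $\iota$ consists of a node $i$ together with the set of all $a\in\mathcal A$ that have a prescribed value of $a_{\mathrm{Pa}(i)}$. We write $a\in\iota$ for membership in this set. The function $\beta_\iota=b_i^a$ is the same for all $a\in\iota$. It depends only on the coordinates $Y(\iota)=\{(j,a_j):j\in\mathrm{Pa}(i)\}$ of $z$.

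**Lemma A.1.** Let $m\le r$ and $f_0,f_{\iota\alpha}\in\mathcal C^{s-m+1}(Z)$, where $\alpha$ ranges over the multi-indices of order $m$ in the coordinates $Y(\iota)$. If
$$
\Psi=f_0+\sum_{\iota,\alpha}f_{\iota\alpha}\,\partial^\alpha\beta_\iota
$$
is negligible, then every $f_{\iota\alpha}$ is negligible.

*Proof.* Let $\partial_*$ be the sum of all first partial derivatives on $Z$. Since $\Psi\in\mathcal C^{s-m}$, the function $\partial_*^{r-m}\Psi$ is negligible. By Leibniz's rule it equals $f_1+\sum_\iota P_\iota(z,\partial)\beta_\iota$, where $f_1\in\mathcal C^{1+\theta}$ and
$$
P_\iota(z,\xi)=\Big(\sum_{c\in Y(\iota)}\xi_c\Big)^{r-m}\sum_\alpha f_{\iota\alpha}(z)\,\xi^\alpha .
$$
Multiplication by a fixed nonzero polynomial is linear and injective. It therefore suffices to show that the coefficients of each $P_\iota$ are negligible.

We use downward induction on $|Y(\iota)|$. Fix a set $Y$ of this form. The terms with $|Y(\iota)|>|Y|$ are negligible by induction and can be dropped. Apply the mixed difference $\square_h^Y$ to what remains, at a point $z$ of a compact set and with $\|h\|\le\eta$. The contribution of $f_1$ is $O(\eta)$. Freezing the coefficients of the $P_\iota$ at $z$ causes a further error $O(\eta)$.

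After freezing, each term with $Y(\iota)\ne Y$ vanishes, because $\beta_\iota$ does not depend on some coordinate in $Y$. The slabs with $Y(\iota)=Y$ correspond to the nodes with one given parent set. Thus (4) gives
$$
\eta^\gamma\,\big\|(P_\iota(z,\cdot))_{Y(\iota)=Y}\big\|\le C(\eta+\varepsilon^\kappa)\qquad\text{for all small }\eta>0,
$$
with a threshold $\eta_0$ that is independent of the index. Take $\eta=\min(\eta_0,\varepsilon^\kappa)$, or let $\eta\to0$ if $\varepsilon=0$. Since $\gamma<1$, the claim follows. $\square$

### A.2. Three vector fields that preserve relations

Put $v=\nabla u$, $H=\nabla^2u$ and $J=(\partial_lb_j)_{j,l}$. Let $\mathcal R$ be the ring of polynomials in formal variables $(v^a,H^a,b^a,J^a)_{a\in\mathcal A}$, with $H^a$ symmetric and with coefficients in $\mathcal C^{s+2}(Z)$. The coefficients may depend on the index, but the degree is bounded.

Substituting the functions of the same names into $F\in\mathcal R$ gives a function $\bar F\in\mathcal C^{s-1}(Z)$. The space of *relations* is
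$$
\mathcal I=\{F\in\mathcal R:\bar F\text{ is negligible}\}.
$$

Let $\iota$ be a slab of node $i$, and let $k\in\mathbb R^d$ be a unit vector supported on $\mathrm{Pa}(i)$. Define
$$
y=e_i-2k_ik,\qquad \Pi=I-kk^T,\qquad c^a=2v^a-b^a,
$$
$$
\mu^a=v_i^a-k_i\,k^Tc^a=y^Tv^a+k_i\,k^Tb^a,\qquad \nabla\mu^a=H^ay+k_i(J^a)^Tk .
$$
After substitution, $\nabla\mu^a$ is indeed the gradient of $\mu^a$ in $x^a$. Define vector fields $X_0,X_1,X_2$ in the formal variables by the following components for $a\in\iota$, and by zero components for $a\notin\iota$.

| | $v^a$ | $H^a$ | $b^a$ | $J^a$ |
|---|---|---|---|---|
| $X_0$ | $0$ | $k_i\,kk^T$ | $0$ | $e_ik^T$ |
| $X_1$ | $k_i\,k$ | $\mu^a\,kk^T$ | $e_i$ | $0$ |
| $X_2$ | $\mu^a k$ | $k\odot\Pi\nabla\mu^a-(k^Tc^a)\,\mu^a\,kk^T$ | $0$ | $0$ |

They act on $\mathcal R$ as derivations that treat the coefficients as constants.

**Lemma A.2.** Each of $X_0,X_1,X_2$ maps $\mathcal I$ into $\mathcal I$.

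*Proof.* **Step 1: linearization.** A *variation* is a collection of $C^8$ functions $\dot u^a$ and $\dot\beta_\iota$ on $Z$, where $\dot u^a$ depends only on $x^a$ and $\dot\beta_\iota$ only on the coordinates $Y(\iota)$. It induces $\dot v^a,\dot H^a,\dot b^a,\dot J^a$ in the same way that $(u^a,\beta_\iota)$ induces $v^a,H^a,b^a,J^a$.

We consider linear differential expressions in a variation, with coefficients that depend on $z$. Give $\partial^\alpha\dot u^a$ the *weight* $|\alpha|$ and $\partial^\alpha\dot\beta_\iota$ the weight $|\alpha|+1$. For the particular variation $(u,\beta)$, a derivative of weight $m$ lies in $\mathcal C^{s+1-m}$. Write $\lceil\Lambda\rceil$ for the part of an expression $\Lambda$ that has weight at least 6.

For $F\in\mathcal R$ let $F'=\sum_q\overline{\partial_qF}\,\dot q$, where $q$ ranges over the scalar formal variables. This expression has weight at most 2 and coefficients in $\mathcal C^{s-1}$. We claim that
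$$
\partial^\alpha\bar F-\lceil\partial^\alpha F'\rceil(u,\beta)\in\mathcal C^{s-4}\qquad\text{for }|\alpha|\le6. \tag{5}
$$
To see this, apply Leibniz's rule to each monomial of $F$. Its coefficient receives at most six derivatives and so stays in $\mathcal C^{s-4}$. Hence every term in which each factor $q$ receives at most three derivatives lies in $\mathcal C^{s-4}$. In each remaining term, exactly one factor $q$ receives four or more derivatives. These terms add up to
$$
\sum_q\ \sum_{\alpha'\le\alpha,\ |\alpha'|\ge4}\binom{\alpha}{\alpha'}\,\partial^{\alpha-\alpha'}\overline{\partial_qF}\ \partial^{\alpha'}q .
$$
The summands of weight at most 5 lie in $\mathcal C^{s-4}$, and the others form $\lceil\partial^\alpha F'\rceil(u,\beta)$. This proves (5).

**Step 2: elimination of $\dot u$.** Equation (3) says that $\bar E_a=0$ for
$$
E_a=\operatorname{tr}H^a+\|v^a\|^2-(b^a)^Tv^a-\operatorname{tr}J^a-\omega^a .
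$$
This polynomial belongs to $\mathcal R$ because $\omega\in\mathcal C^{s+2}$. Its linearization is
$$
E_a'=\mathcal L_a\dot u^a-(v^a)^T\dot b^a-\operatorname{tr}\dot J^a,\qquad \mathcal L_a=\Delta+\sum_jc_j^a\,\partial_{z_{j,a_j}} .
$$

Let $F\in\mathcal I$, and let $Q_a$ be the operator of order at most 2 by which $F'$ acts on $\dot u^a$. The map $\Theta(Q)=\Delta Q-Q\mathcal L_a$ raises the order of a differential operator by at most one. Applying $\Delta Q=Q\mathcal L_a+\Theta(Q)$ three times gives
$$
\Delta^3Q_a=B_a\mathcal L_a+\Theta^3(Q_a),\qquad B_a=\Delta^2Q_a+\Delta\,\Theta(Q_a)+\Theta^2(Q_a).
$$
Here $B_a$ has order at most 6 and $\Theta^3(Q_a)$ has order at most 5. Therefore the expression $\Lambda=\Delta^3F'-\sum_aB_aE_a'$ satisfies
$$
\lceil\Lambda\rceil=\sum_{\iota}\ \sum_{5\le|\alpha|\le7}f_{\iota\alpha}\,\partial^\alpha\dot\beta_\iota .
$$

The expressions $\Lambda$ and $B_a$ are sums of compositions of operators with coefficients in $\mathcal C^{s-1}$. The compositions have total weight at most 8 for $\Lambda$ and total order at most 6 for $B_a$. Each derivative that falls on a coefficient lowers the weight or order by one. So the $f_{\iota\alpha}$, and the coefficients of order at least 4 in $B_a$, lie in $\mathcal C^{s-3}$. The other coefficients involve at most six derivatives of functions in $\mathcal C^{s-1}$ and are continuous.

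Since $\bar E_a=0$, and since $\lceil\partial^\alpha E'_a\rceil=0$ for $|\alpha|\le3$, formula (5) shows that $\lceil B_aE_a'\rceil(u,\beta)\in\mathcal C^{s-4}$. Applying (5) to $F$ now gives
$$
\Delta^3\bar F=f_0+\sum_\iota\sum_{5\le|\alpha|\le7}f_{\iota\alpha}\,\partial^\alpha\beta_\iota,\qquad f_0\in\mathcal C^{s-4}.
$$
The left side is negligible. Apply Lemma A.1 with $m=7$, absorbing the terms of lower order into $f_0$. The terms of order 7 are then negligible and can be dropped. Repeat with $m=6$ and $m=5$. This shows that all $f_{\iota\alpha}$ are negligible.

**Step 3: an exponential test function.** Take the slab $\iota$ and the vector $k$ that define $X_0,X_1,X_2$. The function $e_\lambda=\exp(\lambda k^Tx^a)$ is the same for all $a\in\iota$. Consider the variation
$$
\dot\beta_\iota=e_\lambda,\qquad \dot u^a=e_\lambda\big(\lambda^{-1}k_i+\lambda^{-2}\mu^a+\lambda^{-3}\chi^a\big)\quad(a\in\iota),
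$$
where $\chi^a=-2k^T\nabla\mu^a-(k^Tc^a)\mu^a$ and all other components are zero. It is of class $C^8$ because $r\ge9$.

Every linear expression, evaluated at this variation, is $e_\lambda$ times a Laurent polynomial in $\lambda$. An expression of weight at most $m$ gives degree at most $m-1$. Let $\partial_k$ denote the derivative in direction $k$ in the coordinates $Y(\iota)$. For $a\in\iota$,
$$
e_\lambda^{-1}\mathcal L_a(e_\lambda f)=\lambda^2f+\lambda(2\partial_kf+k^Tc^af)+\mathcal L_af .
$$
The coefficients of $\lambda$, $1$ and $\lambda^{-1}$ in $e_\lambda^{-1}E_a'$ are therefore
$$
k_i-k_i,\qquad \mu^a+k_i\,k^Tc^a-v_i^a,\qquad \chi^a+2k^T\nabla\mu^a+(k^Tc^a)\mu^a .
$$
All three vanish. For $a\notin\iota$ we have $E_a'=0$. Hence every $B_aE_a'$ has degree at most 4. The same is true of $\Lambda-\lceil\Lambda\rceil$, and $\lceil\Lambda\rceil$ has negligible coefficients. It follows that the coefficients of $\lambda^7,\lambda^6,\lambda^5$ in $e_\lambda^{-1}\Delta^3F'$ are negligible.

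Differentiating the variation shows that the three rows of the table are the coefficients of $\lambda$, $1$ and $\lambda^{-1}$ in $e_\lambda^{-1}(\dot v^a,\dot H^a,\dot b^a,\dot J^a)$. With $F_l=\overline{X_lF}\in\mathcal C^{s-1}$, we thus have
$$
e_\lambda^{-1}F'=\lambda F_0+F_1+\lambda^{-1}F_2+\text{lower powers of }\lambda .
$$
Since $e_\lambda^{-1}\Delta^3e_\lambda=(\lambda^2+2\lambda\partial_k+\Delta)^3$ as operators, the three negligible coefficients are
$$
F_0,\qquad F_1+6\partial_kF_0,\qquad F_2+6\partial_kF_1+(12\partial_k^2+3\Delta)F_0 .
$$
By interpolation, $F_0$, $F_1$ and $F_2$ are negligible in turn. $\square$

### A.3. Localization to one grid point

Let $\mathcal I_0$ be the space of relations that involve only the variables $v^a$ and $b^a$.

**Lemma A.3.** Let $a_0\in\mathcal A$.

(a) The space $\mathcal I_0$ is closed under $\partial/\partial v_j^{a_0}$ for every $j$.

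(b) The space $\mathcal I$ is closed under differentiation in $H^{a_0}$ along every symmetric matrix of trace zero.

*Proof.* The vector fields that preserve a given space of polynomials form a Lie algebra. Write $X_l(i,k)$ for the fields of the slab of node $i$ that contains $a_0$. For $S\subset[d]$, let $V(S,\xi)$ be the constant field that moves $v^a$ in direction $\xi$ for all $a$ that agree with $a_0$ on $S$. Let $W(S,M)$ move $H^a$ in direction $M$ for the same $a$.

For an edge $j\to i$ with $j\ne i$ we use the directions
$$
k=e_j,\ \text{ for which }y=e_i,\qquad\text{and}\qquad k_\pm=(e_i\pm e_j)/\sqrt2,\ \text{ for which }y=\mp e_j .
$$

(a) The $v$- and $b$-components of $X_1$ and $X_2$ involve only $v$ and $b$. These fields therefore preserve $\mathcal I_0$, and their $H$-components play no role there. As operators on polynomials in $v$ and $b$,
$$
X_1(i,e_i)-X_1(i,e_j)=V(\mathrm{Pa}(i),e_i),
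$$
$$
[V(S,\xi),X_2(i,k)]=(y^T\xi)\,V(S\cup\mathrm{Pa}(i),k).
$$
Put $S'=S\cup\mathrm{Pa}(i)$. The choice $k=e_j$ turns $V(S,e_i)$ into $V(S',e_j)$. The choices $k_\pm$ turn $V(S,e_j)$ into $\mp V(S',k_\pm)$, and $V(S',e_i)$ is a linear combination of these two fields.

So the direction can be carried across any edge, in either orientation, and both endpoints of the edge are added to $S$. Start from $V(\mathrm{Pa}(i),e_i)$ and follow a walk that visits every node and ends at a prescribed node $l$. The result is $V([d],e_l)=\partial/\partial v_l^{a_0}$.

(b) From the table,
$$
[X_0(i,e_j),X_2(i,e_i)]=W(\mathrm{Pa}(i),e_i\odot e_j),
$$
$$
[W(S,M),X_2(i,k)]=W(S\cup\mathrm{Pa}(i),\,k\odot\Pi My). \tag{6}
$$
Let $l\notin\{i,j\}$. With $k=e_j$, formula (6) turns $e_i\odot e_l$ into $e_j\odot e_l$. With $k_\pm$, it turns $e_j\odot e_l$ into $\mp k_\pm\odot e_l$, from which we obtain $e_i\odot e_l$.

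View $e_j\odot e_l$ as two indistinguishable tokens on distinct nodes. We have shown that a token can cross any edge to an empty node, and that both endpoints are then added to $S$. On a connected graph such moves reach every pair of nodes: move a token along a path to an empty target, and if the other token lies on the path, send that one ahead and let the first take its place. After every node has been visited, we obtain $W([d],e_j\odot e_l)$ for all $j\ne l$.

Finally, (6) with $M=e_i\odot e_j$ and $k=k_+$ gives a nonzero multiple of $e_ie_i^T-e_je_j^T$, for every edge. By connectedness, the matrices obtained span all symmetric matrices of trace zero. $\square$

**Lemma A.4.** Let $\pi$ be a nonzero polynomial in $(v^a)_{a\in\mathcal A}$ with fixed real coefficients, and let $f\in\mathcal C^{1+\theta}(Z)$. If $f\bar\pi$ is negligible, then $f$ is negligible.

*Proof.* Suppose first that $f\in\mathcal C^{s+2}$. Then $f\pi\in\mathcal I_0$. By Lemma A.3(a), we may differentiate in the variables $v^a$ until $\pi$ becomes a nonzero constant. So $f$ is negligible.

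In general, fix a compact $K\subset Z$. For each index let $t=\max_K|f|$, attained at $z_0$. The numbers $t$ are bounded. For a small constant $c>0$, the ball of radius $ct$ around $z_0$ lies in a fixed compact subset of $Z$, and $|f|\ge t/2$ on it. Let $\zeta$ be a smooth function supported in the unit ball with $\zeta(0)=1$. Put
$$
f_1(z)=t^{s+2}\,\zeta\big((z-z_0)/(ct)\big),
$$
with $f_1=0$ if $t=0$. Then $f_1\in\mathcal C^{s+2}$ uniformly and $|f_1|\le C|f|$. By the first case, $f_1$ is negligible. Evaluating at $z_0$ gives $t^{s+2}\le C\varepsilon^\kappa$. $\square$

## Appendix B. Proofs for the estimation section

### B.1. Eliminating an admissible drift

Let $\mathcal V\subset\mathbb R^{\mathcal A}$ be the space of arrays $\phi$ with
$$
\sum_{S\subset[d]}(-1)^{|S|}\phi(a'_S,a_{[d]\setminus S})=0\qquad\text{for all }a,a'\in\mathcal A. \tag{7}
$$
A function without full interaction restricts to an element of $\mathcal V$ on every grid. So do its derivatives. Define
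$$
A(v):\mathcal V^{d+1}\to\mathbb R^{\mathcal A},\qquad \big(A(v)\phi\big)(a)=\phi_0(a)+\sum_{j=1}^dv_j^a\,\phi_j(a),
$$
and regard $A(v)$ as a matrix by fixing a basis of $\mathcal V^{d+1}$.

Choose $L$ as in Lemma D.1. Then some maximal minor $\pi(v)$ of $A(v)$ is a nonzero polynomial, and some row $a_0$ is not used in it. For $g\in\mathbb R^{\mathcal A}$, let $\Gamma(v,g)$ be the determinant of $[A(v)\mid g]$ restricted to the rows of $\pi$ followed by the row $a_0$. It is linear in $g$ and satisfies
$$
\Gamma(v,A(v)\phi)=0,\qquad \frac{\partial\Gamma}{\partial g(a_0)}=\pi(v),\qquad \frac{\partial\Gamma}{\partial v_j^{a_0}}\big(v,A(v)\phi\big)=-\phi_j(a_0)\,\pi(v). \tag{8}
$$
The third identity follows by differentiating the first with $\phi$ held fixed.

### B.2. Proof of Theorem 4.1

After rescaling the coordinates and enlarging $N$, we may assume $D=I$. Take as the index set all pairs of triples in the theorem, with chosen solutions $\rho$ and $\tilde\rho$, and put $\varepsilon=\|p-\tilde p\|_*$. Lemma 3.3 gives $u,\tilde u\in\mathcal C^{s+1}$ and $\omega,\tilde\omega\in\mathcal C^{s+2}$, uniformly in the index. So Appendix A applies.

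Averaging over a cube of small side $\eta$ gives $|p-\tilde p|\le C\eta+\varepsilon\eta^{-d}$ on compact sets. Hence $p-\tilde p$ is negligible. The same then holds for $u-\tilde u$ and its first two derivatives. Equation (3) for the competitor now shows that
$$
\langle\tilde D,H+vv^T\rangle-\tilde\omega-\big(\nabla\cdot\tilde b+\tilde b^Tv\big)\quad\text{is negligible}, \tag{9}
$$
where $v$ and $H$ are computed from $u$.

*The diffusivity.* Define $g(a)=\langle\tilde D,H^a+v^a(v^a)^T\rangle-\tilde\omega^a\in\mathcal R$. Let $\phi\in\mathcal V^{d+1}$ be the restriction of $(\nabla\cdot\tilde b,\tilde b)$ to the grid. By (9), $\bar g-A(v)\phi$ is negligible. So $\Gamma(v,g)\in\mathcal I$ by (8).

Differentiate this relation in $H^{a_0}$ along a symmetric matrix $M$ of trace zero. By Lemma A.3(b) and (8), the function $\langle\tilde D,M\rangle\bar\pi$ is negligible. By Lemma A.4, so is $\langle\tilde D,M\rangle$. Letting $M$ run through a basis shows that $\tilde D-\tau I$ is negligible, where $\tau=\operatorname{tr}\tilde D/d$.

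*The drift.* Put $\delta=\tilde b-\tau b$. This drift is admissible because $\mathcal G$ is hub-free. Subtracting $\tau$ times equation (3) from (9), we find that
$$
\tau\omega-\tilde\omega-\big(\nabla\cdot\delta+\delta^Tv\big)\quad\text{is negligible}. \tag{10}
$$
Now let $g(a)=\tau\omega^a-\tilde\omega^a\in\mathcal C^{s+2}(Z)$, and let $\phi$ be the restriction of $(\nabla\cdot\delta,\delta)$ to the grid. By (10), $g-A(v)\phi$ is negligible, so $\Gamma(v,g)\in\mathcal I_0$.

By Lemma A.3(a), its derivative in $v_j^{a_0}$ is also a relation. That derivative is linear in $g$. The third identity in (8) therefore shows that $\delta_j^{a_0}\bar\pi$ is negligible. By Lemma A.4, $\delta_j^{a_0}$ is negligible on $Z$, and so $\delta_j$ is negligible on $U$.

In the original coordinates, we have shown that $\tilde D-\tau D$ and $\tilde b-\tau b$ are negligible. The number $\tau$ and both traces are bounded above and away from zero, so the bound on $\ell_K$ follows. As $\varepsilon$ is bounded, we may take $\kappa\le1$. $\square$

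### B.3. Proof of Corollary 4.2

By construction, $\|p-\hat p\|_*\le2\|\mathbb P_n-p\|_*+n^{-1/2}$. Boxes form a Vapnik–Chervonenkis class, so $\mathrm E\|\mathbb P_n-p\|_*=O(n^{-1/2})$ uniformly in the distribution. Theorem 4.1 and Jensen's inequality give the first claim.

If $j\to i$ is not an edge, then $b_i$ is constant in direction $e_j$. If it is an edge, then by (4), $b_i$ is not constant on some segment in $K$ parallel to $e_j$. For large $n$, the event $\ell_K(b,D;\hat b,\hat D)<1/(2\log n)$ therefore implies $\hat{\mathcal G}=\mathcal G$. Markov's inequality gives the second claim. $\square$

## Appendix C. Proofs for the identifiability section

### C.1. Proof of Theorem 3.6

Assume $D=I$ and put $\tau=\operatorname{tr}\tilde D/d$. By continuity, it suffices to show that every box $U_0$ with closure in $U$ contains a smaller box on which $(\tilde b,\tilde D)=\tau(b,I)$. We first show that $\tilde b\in\mathcal C^s$ on an open subset of $U_0$, and then apply Theorem 4.1.

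On $U_0$, solve $\Delta\psi_i=\partial_ib_i$ with $\psi_i\in\mathcal C^{s+1}$ depending only on $x_{\mathrm{Pa}(i)}$. One may take the Newtonian potential, in these variables, of a cutoff of $\partial_ib_i$. The sum $\psi=\sum_i\psi_i$ has no full interaction. By (3),
$$
\Delta(u-\psi)=\omega+b^Tv-\|v\|^2\in\mathcal C^s,
$$
so $u-\psi\in\mathcal C^{s+2}$. Equation (3) for the competitor can be written as
$$
\big(\nabla\cdot\tilde b-\langle\tilde D,\nabla^2\psi\rangle\big)+\tilde b^Tv=f-\tilde\omega,\qquad f=\langle\tilde D,\nabla^2(u-\psi)+vv^T\rangle\in\mathcal C^s. \tag{11}
$$
On a grid, the left side is $A(v)\phi$, where $\phi\in\mathcal V^{d+1}$ and $\phi_j(a)=\tilde b_j^a$ for $j\ge1$.

Apply Lemma A.4 on $U_0$, with a single index, $\varepsilon=0$ and the constant function 1. It shows that $\bar\pi$ is not identically zero. Choose an open box $Z_0$ of grids on which $\bar\pi$ has no zero, and let
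$$
\Omega=\{x^a:z\in Z_0,\ a\in\mathcal A\}\subset U_0 .
$$
This set is a finite union of boxes. By (11) and Cramer's rule, each $\tilde b_j^a$ is on $Z_0$ a linear combination of the functions $f^{a'}-\tilde\omega^{a'}$, with coefficients in $\mathcal C^s$.

If $\tilde b\in\mathcal C^\sigma(\Omega)$, then $\tilde\omega\in\mathcal C^{\sigma+2}(\Omega)$ by Lemma 3.3. The previous paragraph then gives $\tilde b\in\mathcal C^{\min(s,\sigma+2)}(\Omega)$. Starting from $\sigma=1+\theta$, we reach $\tilde b\in\mathcal C^s(\Omega)$ in finitely many steps.

On a box with closure in $\Omega$, both $(b,I,p)$ and $(\tilde b,\tilde D,p)$ belong to $\mathcal M_N$ for some $N$. Theorem 4.1 gives $(\tilde b,\tilde D)=\tau(b,I)$ on that box. $\square$

### C.2. Proof of Theorem 3.7

Let $U$ be a box with rational endpoints and center $x_U$, and let $N\in\mathbb N$. Let $\mathcal F_{U,N}$ be the set of $b\in C^2(\bar U,\mathbb R^d)$ for which there are a diagonal $D$ and a mechanism $(\tilde b,\tilde D)$ such that:

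- $\tilde b$ is admissible and $\|\tilde b\|_{C^{1,1}(U)}\le N$;
- the eigenvalues of $D$ and $\tilde D$ lie in $[1/N,N]$;
- the two equations (2) have solutions on $(-1/N,1/N)\times U$ with values in $[1/N,N]$ that agree at time zero;
- $\ell_{\{x_U\}}(b,D;\tilde b,\tilde D)\ge1/N$.

If $b\in b^0+\mathcal B$ violates property 1, then the normalized mechanisms differ at some rational point. Restricting to a small box around that point shows that $b$ lies in one of these countably many sets.

Each $\mathcal F_{U,N}$ is closed in $C^2(\bar U)$. Indeed, along a convergent sequence of drifts, we may pass to a subsequence on which the matrices converge and the competitors converge in $C^1$. By the interior Schauder estimates and the Arzelà–Ascoli theorem, the solutions also converge locally along a subsequence, together with the derivatives that occur in (2). All four conditions pass to the limit.

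Suppose that $\mathcal F_{U,N}$ has an interior point $b^1$ in $b^0+\mathcal B$. Then there are $r\ge9$ and $c>0$ such that it contains $b^1+f$ for all $f\in\mathcal B$ with $\|f\|_{C^r(\mathbb R^d)}<c$. Put $s=r+1/2$. Proposition 3.5 provides a drift $g\in\mathcal C^s(\mathbb R^d)$ that is $s$-rough on $U$. Multiply each $g_i$ by a smooth compactly supported function of $x_{\mathrm{Pa}(i)}$ that equals one on the projection of $U$. Then rescale so that $\|g\|_{C^r(\mathbb R^d)}<c$.

The mollifications of $g$ lie in $\mathcal B$, satisfy the same bound, and converge to $g$ in $C^2$. By closedness, $b^1+g\in\mathcal F_{U,N}$. But $b^1+g$ is $s$-rough on $U$, which contradicts Theorem 3.6. So each $\mathcal F_{U,N}$ defines a closed nowhere dense subset of $b^0+\mathcal B$.

For an edge $j\to i$ and a rational box $U$, the condition $\partial_jb_i=0$ on $U$ also defines a closed nowhere dense set. Baire's theorem completes the proof. $\square$

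## Appendix D. Technical lemmas

The proofs in this appendix do not use Appendices A–C.

**Proof of Lemma 3.3.** Dividing (2) by $\rho$ gives (3). In non-divergence form, (2) has time-independent coefficients in $\mathcal C^{\sigma-1}$. Difference quotients of $\rho$ in time are therefore solutions as well. By the interior parabolic Schauder estimates (Friedman, 1964, Chapter 3) and induction, every $\rho_l=\partial_t^l\rho$ is a classical solution with locally Hölder continuous second derivatives. At time zero,
$$
\langle D,\nabla^2\rho_l\rangle-b^T\nabla\rho_l-(\nabla\cdot b)\rho_l=\rho_{l+1}.
$$
Elliptic Schauder theory says that a solution has two more derivatives than the coefficients and the right side, in non-integer Hölder spaces (Gilbarg and Trudinger, 2001, Theorem 6.17). Applying this repeatedly, for all $l$ at once, gives $\rho_l(0,\cdot)\in\mathcal C^{\sigma+1}$. In particular $u\in\mathcal C^{\sigma+1}$.

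Now insert $\rho_1=\omega\rho$ into the equation for $l=1$ and use the equation for $l=0$. The term with $\nabla\cdot b$ cancels, leaving
$$
\langle D,\nabla^2\omega\rangle+(2D\nabla u-b)^T\nabla\omega=\rho_2/\rho-\omega^2. \tag{12}
$$
The coefficients and the right side lie in $\mathcal C^\sigma$, so $\omega\in\mathcal C^{\sigma+2}$. Only finitely many interior estimates are needed for $u$ and $\omega$, and they give the stated bounds. $\square$

**Proof of Proposition 3.5.** Put $\vartheta=\nu-r\in(\theta,1)$ and $b=b^0+g$. The increments of the $r$-th derivatives of $g_i$ have variance $O(\|h\|^{2\vartheta})$. Hence $b\in\mathcal C^s$ almost surely, by Kolmogorov's criterion.

Fix a parent set $S$, a compact set $K$ and $\gamma\in(\vartheta,1)$. For $\eta\le1$, $x\in K$ and $\|P\|=1$, consider the Gaussian vector
$$
\Phi(\eta,x,P)=\Big(\square^S_{\eta m\mathbf 1}\sum_{i:\,\mathrm{Pa}(i)=S}P_i(\partial)b_i(x)\Big)_{m=1}^M,\qquad\mathbf 1=(1,\dots,1).
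$$
For a unit vector $c\in\mathbb R^M$, the spectral representation and the substitution $\xi\mapsto\xi/\eta$ give
$$
\operatorname{Var}(c^T\Phi)=\eta^{2\vartheta}\sum_i\int_{\mathbb R^S}\Big|\sum_{m=1}^Mc_m\prod_{j\in S}(e^{\mathrm im\xi_j}-1)\Big|^2\frac{P_i(\xi)^2}{(\eta^2+\|\xi\|^2)^{\nu+|S|/2}}\,\mathrm d\xi .
$$
The sum of integrals is smallest at $\eta=1$. There it is continuous in $(c,P)$. It is also positive, because the $M$ trigonometric polynomials are linearly independent and nonzero analytic functions vanish only on null sets. By compactness, the covariance of $\Phi$ is at least a constant multiple of $\eta^{2\vartheta}I$. Whatever its mean,
$$
\mathrm P\big(\|\Phi(\eta,x,P)\|_\infty\le2\eta^\gamma\big)\le C_M\,\eta^{M(\gamma-\vartheta)} .
$$

Cover the set of pairs $(x,P)$ by a net of mesh $\eta^{1/\theta}$ with $O(\eta^{-q})$ points, where $q$ does not depend on $M$. Choose $M$ with $M(\gamma-\vartheta)>q$. By the Borel–Cantelli lemma, almost surely $\|\Phi\|_\infty>2\eta^\gamma$ on the net for all small dyadic $\eta$.

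The map $(x,P)\mapsto\Phi$ is $\theta$-Hölder, with a finite random constant that is uniform in $\eta\le1$. Passing from the net to an arbitrary pair therefore changes $\Phi$ by $O(\eta)$. So $\|\Phi\|_\infty\ge\eta^\gamma$ for all $(x,P)$ and all small dyadic $\eta$. The increments used have length at most $M\sqrt d\,\eta$. This proves (4) with any exponent in $(\gamma,1)$. Exhausting $\mathbb R^d$ by countably many compact sets completes the proof. $\square$

**Lemma D.1.** Let $\mathcal V$ and $A(v)$ be as in Appendix B.1. For all sufficiently large $L$, we have $(d+1)\dim\mathcal V<L^d$, and $A(v)$ is injective for some $v$.

*Proof.* Taking $a'=(1,\dots,1)$ in (7) shows that $\phi\in\mathcal V$ is determined by its values at the points with some coordinate equal to 1. So $\dim\mathcal V\le dL^{d-1}$, and the first claim holds for $L>d(d+1)$.

Color the points of $\mathcal A$ independently and uniformly with the colors $0,\dots,d$. For $a\in\mathcal A$ and $1\le l<L$, consider the set of points $a+l\sum_{j\in S}e_j$ with $\emptyset\ne S\subset[d]$, where addition is modulo $L$. For fixed $a$, these $L-1$ sets are disjoint. The probability that there are a point $a$ and a color for which none of the sets has entirely that color is at most
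$$
(d+1)L^d\big(1-(d+1)^{-2^d}\big)^{L-1}.
$$
This tends to zero. For large $L$ we can therefore fix a coloring in which such a set exists for every point and every color. By (7), an element of $\mathcal V$ that vanishes on one color class then vanishes everywhere.

For $j=0,\dots,d$, let $t_j^a=1$ if $a$ has color $j$, and let $t_j^a=0$ otherwise. The map $\phi\mapsto\big(\sum_{j=0}^dt_j^a\phi_j(a)\big)_a$ is injective on $\mathcal V^{d+1}$. It remains injective after a small perturbation that makes every $t_0^a$ nonzero. Dividing row $a$ by $t_0^a$ shows that $A(v)$ is injective for $v_j^a=t_j^a/t_0^a$. $\square$
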